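# A One-Identity Proof of the Reduction Theorem for Quadratic Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lessard and Lall showed that a decentralized control problem can be made quadratically invariant by input and output transformations if and only if its minimal reduction is quadratically invariant. We give a short proof in their setting, where plants and controllers are real-rational and neither properness nor stability is imposed. The proof treats inputs and outputs together. It consists of the construction of a minimal reduction and one matrix identity, read once in each direction.

## 1 Introduction

A decentralized control problem can be modeled in many ways. A measurement shared by two controllers, for instance, may be listed once or twice among the outputs of the plant. Quadratic invariance (QI), the standard condition for convex synthesis, can hold in one model and fail in another. The main theorem of Lessard and Lall [1, Theorem 18] says that, among all models reachable by input and output transformations, only a minimal reduction needs to be tested.

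In this paper, we prove that theorem by multiplying the QI condition on both sides by blocks of the original plant. The resulting condition does not mention any transformation. It holds as soon as one transformed system is QI. For a minimal reduction the multipliers cancel, and quadratic invariance is what remains.

Sections 2 and 3 contain the definitions and an example. The theorem and its proof are in Section 4. In Section 5 we return to the example and show which reading of the theorem is the strongest correct one.

**Prior Work.** Quadratic invariance and its use in convex synthesis are due to Rotkowitz and Lall [6]. The theorem proved here, and the notions of transformation and minimality, are from [1].

The argument in [1] has three stages on the output side. Transformations are shown to preserve QI. Any two output-minimal reductions are shown, using pseudoinverses, to be transformations of each other. An output-minimal reduction is then obtained from a Smith-McMillan factorization. The input side and the joint theorem are stated without separate proofs.

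Our proof needs neither the preservation theorem nor the comparison of reductions, and it has no step combining two one-sided results. We keep the construction of the minimal reduction from [1, §4.3] and verify it by choosing bases. Cancellation of one-sided invertible factors also appears in [1, Theorem 8] and [5, Corollary 9].

The subject was developed further in [2, 3, 4]. As we recall it, [2, 3] test quadratic invariance after multiplying the constraint set by two projectors, and prove that the outcome does not depend on the projectors chosen. Condition ii) of our Theorem 6 is a projector-free form of that test, and we do not claim the condition as new. We did not have the full texts of [2, 3, 4], so our step-by-step comparison is with [1] only.

## 2 Preliminaries

All matrices have entries in the field $\mathcal R$ of real-rational functions. Rank means rank over this field, which is the normal rank. A matrix of full column rank has a left inverse, and a matrix of full row rank has a right inverse. Matrices with no rows or no columns are allowed, so that rank zero needs no special treatment.

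A **system** is a pair $(P,S)$, where

$$
P=\begin{bmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{bmatrix},\qquad P_{22}\in\mathcal R^{m_2\times n_2},
$$

is the plant and $S\subset\mathcal R^{n_2\times m_2}$ is the set of admissible controllers. In [1] the set $S$ is a subspace, but we will not need this. When $I-P_{22}K$ is invertible, the controller $K$ produces the closed-loop map

$$
f(P,K)=P_{11}+P_{12}K(I-P_{22}K)^{-1}P_{21}.
$$

We write $f(P,S)$ for the set of these maps as $K$ ranges over $S$.

**Definition 1.** *A system $(P,S)$ is **QI** if $KP_{22}K\in S$ whenever $K\in S$.*

## 3 Internal Quadratic Invariance

**Definition 2.** *A system $(\tilde P,\tilde S)$ is **internally QI** if $f(\tilde P,\tilde S)=f(P,S)$ for some QI system $(P,S)$.*

Our running example is the variant given in [5] of an example from [1], here with scalar entries in $\mathcal R$:

$$
\tilde P=\left[\begin{array}{c|ccc}
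a&b_1&b_2&b_2\\ \hline
c_1&g_1&0&0\\
c_1&g_1&0&0\\
c_2&g_2&g_3&g_3
\end{array}\right],\qquad
\tilde S=\{\operatorname{diag}(k_1,k_2,k_3)\mid k_i\in\mathcal R\}.
$$

If some $g_i$ is nonzero, then $\tilde P_{22}$ is not diagonal, and the controller $I$ shows that the system is not QI. We will see in Section 5 that it is internally QI.

## 4 Reduction

Fix a system $(\tilde P,\tilde S)$, and name the last block column and last block row of its plant:

$$
B=\begin{bmatrix}\tilde P_{12}\\ \tilde P_{22}\end{bmatrix},\qquad
C=\begin{bmatrix}\tilde P_{21}&\tilde P_{22}\end{bmatrix}.
$$

### 4.1 Transformations and Minimal Reductions

**Definition 3.** *A system $(P,S)$ is a **transformation** of $(\tilde P,\tilde S)$ under $(U,V)$ if*

$$
\tilde P=\begin{bmatrix}I&0\\0&U\end{bmatrix}P\begin{bmatrix}I&0\\0&V\end{bmatrix}
\qquad\text{and}\qquad S=V\tilde SU. \tag{1}
$$

*It is a **reduction** if $U$ has full column rank and $V$ has full row rank.*

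The output transformations of [1] are those with $V=I$, and the input transformations are those with $U=I$. A transformation under $(U_1,V_1)$ followed by one under $(U_2,V_2)$ is a transformation under $(U_1U_2,V_2V_1)$. Conversely, (1) is an output transformation under $U$ followed by an input transformation under $V$. So (1) describes exactly the systems reachable by finite combinations of the two kinds.

The last block column and last block row of (1) read

$$
B=LV,\quad C=UR,\qquad\text{where}\quad
L=\begin{bmatrix}I&0\\0&U\end{bmatrix}\begin{bmatrix}P_{12}\\P_{22}\end{bmatrix},\quad
R=\begin{bmatrix}P_{21}&P_{22}\end{bmatrix}\begin{bmatrix}I&0\\0&V\end{bmatrix}. \tag{2}
$$

**Definition 4.** *A system $(P,S)$ is **minimal** if $\begin{bmatrix}P_{21}&P_{22}\end{bmatrix}$ has full row rank and $\begin{bmatrix}P_{12}\\P_{22}\end{bmatrix}$ has full column rank.*

**Lemma 5.** *Let the columns of $U$ be a basis for the column space of $C$, and let the rows of $V$ be a basis for the row space of $B$. Let $U^\dagger$ be any left inverse of $U$ and $V^\dagger$ any right inverse of $V$. Then*

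$$
P=\begin{bmatrix}I&0\\0&U^\dagger\end{bmatrix}\tilde P\begin{bmatrix}I&0\\0&V^\dagger\end{bmatrix},\qquad S=V\tilde SU
$$

*is a minimal reduction of $(\tilde P,\tilde S)$.*

**Proof.** By the choice of bases, $UU^\dagger C=C$ and $BV^\dagger V=B$. Thus $\tilde P$ is unchanged by left multiplication by $\operatorname{diag}(I,UU^\dagger)$ and by right multiplication by $\operatorname{diag}(I,V^\dagger V)$, which gives (1). The matrix $\begin{bmatrix}P_{21}&P_{22}\end{bmatrix}$ has $\operatorname{rank}C$ rows and is a factor of $C$ by (2), so it has full row rank. Likewise, $\begin{bmatrix}P_{12}\\P_{22}\end{bmatrix}$ has $\operatorname{rank}B$ columns and is a factor of $B$, so it has full column rank. ∎

### 4.2 The Reduction Theorem

**Theorem 6.** *For any system $(\tilde P,\tilde S)$, the following are equivalent.*

i) *Some combination of input and output transformations takes $(\tilde P,\tilde S)$ to a QI system.*

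ii) *For each $\tilde K\in\tilde S$ there is an $\tilde H\in\tilde S$ with $B(\tilde K\tilde P_{22}\tilde K-\tilde H)C=0$.*

iii) *Every minimal reduction of $(\tilde P,\tilde S)$ is QI.*

iv) *Some minimal transformation of $(\tilde P,\tilde S)$ is QI.*

**Proof.** Let $(P,S)$ be any transformation under $(U,V)$. The elements of $S$ are the matrices $K=V\tilde KU$ and $H=V\tilde HU$ with $\tilde K,\tilde H\in\tilde S$. Substituting $B=LV$, $C=UR$ and $\tilde P_{22}=UP_{22}V$, we obtain

$$
B\,(\tilde K\tilde P_{22}\tilde K-\tilde H)\,C=L\,(KP_{22}K-H)\,R. \tag{3}
$$

i) ⇒ ii). Take $(P,S)$ to be QI. Given $\tilde K$, choose $\tilde H$ so that $H=KP_{22}K$. The right side of (3) vanishes, and hence so does the left.

ii) ⇒ iii). Take $(P,S)$ to be a minimal reduction. Given $K=V\tilde KU$, choose $\tilde H$ so that the left side of (3) vanishes. In (2), both factors of $L$ have full column rank and both factors of $R$ have full row rank. We may therefore cancel $L$ and $R$, leaving $KP_{22}K=H\in S$.

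Finally, iii) ⇒ iv) because Lemma 5 supplies a minimal reduction, and iv) ⇒ i) is immediate. ∎

The equivalence of i) and iv) is Theorem 18 of [1]. Item iii) gives its operational form: it suffices to test any one system produced by Lemma 5. These systems include the minimal form constructed in [1]. This completes the proof of the main theorem.

### 4.3 Consequences

The one-sided results [1, Corollaries 13 and 16] have the same proof. For output transformations, keep $V=I$ throughout, delete $B$ and $L$ from ii) and (3), and retain only the row-rank half of Definition 4 and Lemma 5. For input transformations, keep $U=I$, delete $C$ and $R$, and retain the column-rank half.

For completeness, we also verify that transformations preserve closed-loop maps, as observed in [1, Lemma 7].

**Corollary 7.** *If $(P,S)$ is a transformation of $(\tilde P,\tilde S)$, then $f(P,S)=f(\tilde P,\tilde S)$. In particular, each condition of Theorem 6 implies that $(\tilde P,\tilde S)$ is internally QI.*

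**Proof.** For $\tilde K\in\tilde S$, put $K=V\tilde KU$ and $X=P_{22}V\tilde K$, so that $\tilde P_{22}\tilde K=UX$ and $P_{22}K=XU$. Since $\det(I-UX)=\det(I-XU)$, one closed loop is defined exactly when the other is. In that case $(I-UX)^{-1}U=U(I-XU)^{-1}$, and so

$$
f(\tilde P,\tilde K)=P_{11}+P_{12}V\tilde K(I-UX)^{-1}UP_{21}=f(P,K). \qquad ∎
$$

## 5 Example Revisited

**Testing Without Reducing.** For the system of Section 3 and $\tilde K=\operatorname{diag}(k_1,k_2,k_3)$,

$$
\tilde K\tilde P_{22}\tilde K=
\begin{bmatrix}
g_1k_1^2&0&0\\
g_1k_1k_2&0&0\\
g_2k_1k_3&g_3k_2k_3&g_3k_3^2
\end{bmatrix}.
$$

Columns 2 and 3 of $B$ agree, as do rows 1 and 2 of $C$. So $BEC$ is unchanged when a term of $E$ is moved between rows 2 and 3, or between columns 1 and 2. Moving all three off-diagonal terms to position $(2,2)$ shows that ii) holds with

$$
\tilde H=\operatorname{diag}\bigl(g_1k_1^2,\ \ g_1k_1k_2+g_2k_1k_3+g_3k_2k_3,\ \ g_3k_3^2\bigr).
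$$

The system is therefore internally QI for all values of its entries.

**Why Reductions Are Needed.** The word "reduction" in iii) cannot be replaced by "transformation". Consider

$$
\tilde P=\left[\begin{array}{c|cc}0&1&1\\ \hline 1&1&1\\1&1&1\end{array}\right],\qquad
P=\left[\begin{array}{c|ccc}0&1&1&0\\ \hline 1&1&1&0\\1&1&1&1\\0&0&1&0\end{array}\right],
$$

with $\tilde S=\{\operatorname{diag}(k_1,k_2)\mid k_i\in\mathcal R\}$ and $S=\{\operatorname{diag}(k_1,k_2,0)\mid k_i\in\mathcal R\}$. Here $BEC$ depends only on the sum of the entries of $E$, so $(\tilde P,\tilde S)$ satisfies ii).

The system $(P,S)$ is a transformation of $(\tilde P,\tilde S)$ under $U=\begin{bmatrix}I_2&0\end{bmatrix}$ and $V=U^T$. It is minimal because $\det P_{22}=-1$. But it is not QI, since $KP_{22}K$ is not diagonal for $K=\operatorname{diag}(1,1,0)$.

The same example shows that the conditions of Theorem 6 are not necessary for internal quadratic invariance. By Corollary 7, $(P,S)$ is internally QI. It is also a minimal reduction of itself, so by Theorem 6 none of its transformations is QI.

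## 6 Conclusion

The reduction theorem of Lessard and Lall follows from the identity (3) and the existence of a minimal reduction. The left side of the identity is the same for every transformation. The right side contains the QI condition of the transformed system, between two factors that cancel for a minimal reduction. The proof uses only linear algebra over a field and places no assumption on the constraint set. As in [1], properness and stability constraints are not addressed.
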